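\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\ipar}{\begin{list}{\hbox{$\:$}}{} \item[] }
\newcommand{\rapi}{\end{list}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf The Optimal Crossbar Speedup for\\ Work Conservation with Bounded Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crossbar switch is {\sl work-conserving with lag $T$} if no output is ever idle while
the switch holds a cell for it that is $T$ or more time slots old.
Earlier schedulers give such guarantees for arbitrary traffic using a crossbar that is
about twice as fast as the external links.
This paper determines how much speedup is needed when buffers are unlimited.
For $N\geq 2$ inputs and at least $2N$ outputs, the threshold is $1/(1-(1-1/N)^N)$.
Above it, a deterministic online scheduler that divides the cells into priority classes
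achieves bounded lag. Below it, bounded lag is impossible, even offline.
The threshold increases with $N$ to $e/(e-1)\approx 1.582$, and a speedup of
$e/(e-1)+\epsilon$ gives a lag of $O(1/\epsilon^2)$, independent of the number of ports.
\end{abstract}

\section{Introduction}

In the crossbar scheduling problem, fixed-length {\sl cells} arrive at the inputs of a switch
and must be moved to their outputs by a sequence of matchings.
In each time slot, an input receives at most one cell and an output sends at most one.
The average number of matchings available per slot is called the {\sl speedup}.
The objective is to keep the outputs as busy as they would be in an {\sl ideal switch},
in which every cell reaches its output as soon as it arrives.
A schedule is {\sl work-conserving with lag $T$} if whenever an output is idle in slot $t$,
all cells for it that arrived by slot $t-T$ have left the switch.
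Every output then keeps pace with its ideal counterpart, apart from a fixed latency of $T$ slots.
We assume unlimited buffers and place no restriction on the traffic,
so outputs may be overloaded for arbitrarily long periods.

Krishna, Patel, Charny and Simcoe~\cite{kpcs99} showed that a speedup of 2 is enough
for work conservation with no lag. Chuang, Goel, McKeown and Prabhakar~\cite{cgmp99} showed
that it is even enough to reproduce the ideal departure time of every cell, and that
$2-1/N$ is necessary and sufficient for this in an $N\times N$ switch with first-in-first-out service.
The same factor of 2 appears in the schedulers of Pappu, Turner and Wong~\cite{ptw04},
which move cells in batches, in Turner's results on work conservation with a fixed lag
for buffered crossbars~\cite{tu09}, and in the frame-based packet schedulers of Attiya, Hay and
Keslassy~\cite{ahk06}. Smaller speedups are known to give throughput and delay guarantees when
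the traffic is restricted~\cite{dp00,glps04}. For unrestricted traffic, we know of no earlier scheduler
that is work-conserving, with or without a lag, at a speedup that stays bounded away
from 2 as the switch grows.

The maximum priority matching problem grew out of crossbar scheduling.
Turner introduced it in~\cite{tu15a}, gave a faster class-by-class algorithm for bipartite
graphs in~\cite{tu15c}, and applied it in~\cite{tu15b} to an offline version of crossbar scheduling,
called bounded edge coloring. At the end of~\cite{tu15b}, he suggests using the offline problem
to bound from below the speedup needed to match an ideal switch.

This paper gives such a bound, together with an online scheduler that meets it. For $N\geq 2$, let
$$
S_N=\frac{1}{1-(1-1/N)^N}.
$$
The sequence starts with $4/3$, $27/19$, $256/175$ and increases to $e/(e-1)$.
For $0<\epsilon\leq 1$, we show that a switch with $N$ inputs and speedup $S_N+\epsilon$ can be scheduled
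online so that it is work-conserving with lag $O(N/\epsilon)$ (Theorem~\ref{thm:share}).
If the speedup is less than $S_N$ and there are at least $2N$ outputs, no fixed lag can be
guaranteed, even when all arrivals are known in advance (Theorem~\ref{thm:lower}).
So for an $n\times n$ switch with $n\geq 4$, the threshold lies between $S_{\lfloor n/2\rfloor}$ and $S_n$.
With speedup $e/(e-1)+\epsilon$, the lag can be made $O(1/\epsilon^2)$ for switches of every
size (Theorem~\ref{thm:greedy}). In the batch model of~\cite{ptw04}, with large enough batches,
our schedulers are work-conserving with no lag at all.

Allowing a lag does not by itself remove the factor of 2.
As we show in section~\ref{sec:lower}, reproducing first-in-first-out departure times to within
any fixed lag still takes a speedup that approaches 2 in large switches.
On the other hand, the lag cannot be dropped from our results,
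since large switches need a speedup of at least $8/5$ to be work-conserving with lag zero.

The results have two further consequences. For a speedup $S\leq S_N$ and at least $2N$ outputs,
the fractions of the ideal throughput that can be guaranteed to every output, with bounded lag,
have supremum $S/S_N$. This exceeds $1-1/e$ when $S=1$.
Also, for bipartite bounded edge coloring with unique input bounds, the asymptotic worst-case ratio
between the optimum and Turner's degree bound is $1+1/e$.

As in~\cite{tu15c}, we process a small number of priority classes in order, and a later
class never takes anything away from an earlier one. Here, however, the classes are not given.
The scheduler creates them, in geometrically decreasing proportions, and reserves the same share of each
input's capacity for every class. The analysis extends the slack argument of~\cite{cgmp99,kpcs99},
in the batch form used in~\cite{ptw04}. Placing new cells at the front of a list is taken
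from~\cite{cgmp99}, and the use of frames and edge colorings is standard (see~\cite{ahk06}, for example).
The new ingredients are the division into classes and the quantities, called margins, that we use to analyze it.
The main lower bound applies the matching bound of~\cite{tu15b} to a geometric arrival pattern.
Patterns of this kind are familiar in deadline scheduling, where the number $S_N$ appears in a lower
bound of Lam and To~\cite{lt99}.

\section{Slots and rounds}

Consider a switch with $N$ inputs, $M$ outputs and speedup $S>0$ that is initially empty.
In slot $t=1,2,\ldots$, at most one cell arrives at each input. The crossbar then performs
$\lfloor St\rfloor-\lfloor S(t-1)\rfloor$ {\sl phases}. A phase transfers a set of waiting cells, no two
of which have the same input or the same output. Finally, each output may send one of the cells that it holds.
Any $w$ consecutive slots contain at least $\lfloor Sw\rfloor$ and at most $Sw+1$ phases.

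Let $A_j(t)$ be the number of cells for output $j$ that arrive by slot $t$. Let $I_j(t)$ be the number
that leave the ideal switch by slot $t$, where a cell may leave in the slot in which it arrives. Clearly
\begin{equation}\label{eq:ideal}
I_j(t)\leq A_j(s)+t-s \qquad\hbox{for $0\leq s\leq t$.}
\end{equation}
A schedule has {\sl throughput $\rho$ with lag $T$} if for all $j$ and $t$, output $j$ sends at least
$\rho I_j(t)$ cells by slot $t+T$.

A schedule that is work-conserving with lag $T$ has throughput 1 with lag $T$.
To see this, let $s$ be the largest integer in $[1,t]$ for which output $j$ is idle in slot $s+T$, or let $s=0$
if there is none. The output sends at least $A_j(s)$ cells by slot $s+T$ and one in each of the next $t-s$
slots, so (\ref{eq:ideal}) applies.

Our schedulers operate in the batch model of~\cite{ptw04}. It has two positive integer parameters $F$ and $C$,
and time is divided into {\sl rounds} of three steps each.
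\ipar
{\sl Arrival.} Each input receives at most $F$ cells.

{\sl Transfer.} The scheduler selects a set of waiting cells, with at most $C$ from each input and at most
$C$ for each output, and moves them to their outputs.

{\sl Departure.} Each output sends $F$ cells, or all the cells it holds if there are fewer than $F$.
\rapi
A round is {\sl work-conserving} if each output either sends $F$ cells or ends the round with no cell for it
anywhere in the switch. A round scheduler is work-conserving if all its rounds are, for every arrival sequence.

Suppose that we have such a scheduler and that $S\geq C/F$. Divide the slots into {\sl frames} of $F$ slots,
and let the cells that arrive in frame $r$ be the arrivals of round $r$. The cells selected in round $r$ form a
bipartite multigraph with maximum degree at most $C$. By K\"onig's edge coloring theorem~\cite{sc03}, it is a
union of $C$ matchings, and we perform these during frame $r+1$, which has at least $C$ phases. Each output
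sends its departures for round $r$ in the first slots of frame $r+2$.
If an output is idle in a slot $t$ of frame $r+2$, then it sent fewer than $F$ cells in round $r$.
So all its cells from the first $r$ frames have left, and slot $t-2F$ belongs to frame $r$.
For idle slots in the first two frames there is nothing to check. This gives us the following lemma.

\begin{lemma}\label{lem:frames}
A work-conserving round scheduler with parameters $F$ and $C$ yields a scheduler that is work-conserving with
lag $2F$ at any speedup $S\geq C/F$. If the first is deterministic and online, so is the second.
\end{lemma}

\section{Priority classes}

Both of our schedulers use $k$ classes, with class 1 having the highest priority. Class $\ell$ has an integer
{\sl quota} $a_\ell\geq 0$, where $a_1\geq 1$ and $a_1+\cdots+a_k=F$. For $0\leq\ell\leq k$, define
$$
n_\ell=a_1+\cdots+a_\ell \qquad\hbox{and}\qquad \theta_\ell=n_\ell/F.
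$$
A cell is given its class when it arrives and keeps it from then on.

To assign classes, we use a standard rounding argument. Let $H$ be a bipartite multigraph in which vertex $v$ has
degree $d(v)$, and let $0\leq\alpha\leq 1$. Direct the edges from inputs to outputs and give them capacity 1.
Join a source to every input and every output to a sink, and require the flow on the new edge at $v$ to lie between
$\lfloor\alpha d(v)\rfloor$ and $\lceil\alpha d(v)\rceil$. Sending $\alpha$ units along every edge of $H$ gives a
feasible flow. Since all bounds are integers, there is also an integral feasible flow~\cite{sc03}, and the
edges of $H$ that it uses form the subgraph in the next lemma.

\begin{lemma}\label{lem:split}
For $0\leq\alpha\leq 1$, a bipartite multigraph with degrees $d(v)$ has a subgraph in which every vertex $v$ has degree
$\lfloor\alpha d(v)\rfloor$ or $\lceil\alpha d(v)\rceil$.
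\end{lemma}

Now let $H_k$ have an edge for each cell that arrives in the current round, plus enough edges to a dummy output
to give every input degree exactly $F$. For $\ell=k,\ldots,1$, obtain $H_{\ell-1}$ by applying
Lemma~\ref{lem:split} to $H_\ell$ with $\alpha=n_{\ell-1}/n_\ell$. The cells that are in $H_\ell$ but not in
$H_{\ell-1}$ are assigned to class $\ell$. By induction, every input has degree exactly $n_\ell$ in $H_\ell$.
If an output has degree $d$ in $H_k$ and at most $\theta_\ell d+(k-\ell)$ in $H_\ell$, then its degree in
$H_{\ell-1}$ is at most $\alpha(\theta_\ell d+k-\ell)+1\leq\theta_{\ell-1}d+(k-\ell+1)$.
So the assignment is balanced on both sides, in the following sense.

\begin{lemma}\label{lem:classes}
In each round, an input receives at most $a_\ell$ cells of class $\ell$. If $d$ cells arrive for some output,
at most $\theta_\ell d+(k-\ell)$ of them have class $\leq\ell$.
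\end{lemma}

Each input keeps a separate {\sl stack} for each class. New cells go on top, but cells may be removed from
any position. The {\sl depth} $p(x)$ of a waiting cell $x$ is its position in its stack, with the top cell at
depth 1. We give a cell depth 0 just before it arrives. We take $C=kc$ for an integer $c$, and select at most $c$
cells from each stack in a round. This enforces the limit at the inputs.

Let $B_j$ be the number of cells for output $j$ that are anywhere in the switch, and let $b_{j,\ell}$ be the number
of these that are still waiting at inputs and have class $\leq\ell$. Define the {\sl margin}
$$
\mu_{j,\ell}=\theta_\ell B_j-b_{j,\ell}.
$$
Note that $\mu_{j,0}=0$ and that $\mu_{j,k}$ is the number of cells held at output $j$.
The three steps of a round have the following effects.
\begin{enumerate}
\item The arrival step lowers $\mu_{j,\ell}$ by at most $k-\ell$. It raises the depth of a class $\ell$ cell,
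old or new, by at most $a_\ell$. Both facts follow from Lemma~\ref{lem:classes}.
\item The transfer step raises $\mu_{j,\ell}$ by the number of cells of class $\leq\ell$ selected for $j$.
It lowers the depth of an unselected cell by the number of cells selected above it in its stack.
\item The departure step lowers $\mu_{j,\ell}$ by at most $\theta_\ell F=n_\ell$. It changes no depths.
\end{enumerate}
Each scheduler will ensure that immediately after the transfer step,
\begin{equation}\label{eq:goal}
\mu_{j,\ell}\geq n_\ell \qquad\hbox{whenever a class $\ell$ cell for output $j$ is still waiting.}
\end{equation}
Suppose this holds in some round. An output with no waiting cells meets the condition for work conservation
automatically. If $b>0$ cells are waiting for output $j$, let $\ell$ be the largest class among them.
Then $b_{j,\ell}=b$, and (\ref{eq:goal}) says that $\theta_\ell(B_j-F)\geq b$. Since $0<\theta_\ell\leq 1$,
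we have $B_j-b\geq F$, so the output holds at least $F$ cells.

Now consider the margins at the end of the same round. If a class $\ell$ cell for $j$ is waiting, then
$\mu_{j,\ell}\geq 0$ by (\ref{eq:goal}) and property 3. If not, then $b_{j,\ell}=b_{j,\ell-1}$ and so
$\mu_{j,\ell}\geq\mu_{j,\ell-1}$. Induction on $\ell$ completes the proof of the next lemma.

\begin{lemma}\label{lem:goal}
A round that satisfies (\ref{eq:goal}) is work-conserving, and all margins are nonnegative when it ends.
\end{lemma}

It remains to choose the quotas. Given integers $g\geq w\geq 2$, define them in order by
\begin{equation}\label{eq:quota}
a_\ell=\lfloor (g-n_{\ell-1})/w\rfloor .
\end{equation}
Then $a_1\geq 1$. Since $y-1\leq\lfloor y\rfloor\leq y$, we have
$$
g-n_\ell\geq(1-1/w)(g-n_{\ell-1}) \qquad\hbox{and}\qquad g-w-n_\ell\leq(1-1/w)(g-w-n_{\ell-1}).
$$
The first inequality shows that no quota is negative. Applying each inequality $k$ times bounds their sum.

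\begin{lemma}\label{lem:quota}
The quotas (\ref{eq:quota}) satisfy $wa_\ell+n_{\ell-1}\leq g$. If $\gamma=1-(1-1/w)^k$, then
$\gamma(g-w)\leq n_k\leq\gamma g$.
\end{lemma}

\section{Unlimited inputs}

Our first scheduler uses a number of classes that does not depend on the size of the switch.
To select the cells for a round, it performs the following step for $\ell=1,\ldots,k$.
\ipar
Take the inputs in any order and scan the class $\ell$ stack of each from top to bottom.
Select a cell if, so far in this round, fewer than $c$ cells have been selected from its stack
and fewer than $C$ cells have been selected for its output.
\rapi
We call this the {\sl greedy scheduler}. We claim that it is work-conserving if
\begin{equation}\label{eq:greedy}
ka_\ell+n_\ell+(k-\ell)\leq C \qquad\hbox{for $1\leq\ell\leq k$.}
\end{equation}
Define the {\sl slack} of a waiting class $\ell$ cell $x$ for output $j$ to be $\mu_{j,\ell}-kp(x)$.
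We show by induction that between rounds, all margins and slacks are nonnegative. This is true of the empty switch.

Assume it is true when a round begins. A cell that is about to arrive has depth 0, so its slack is
nonnegative too. By property 1 and (\ref{eq:greedy}), the slack of a class $\ell$ cell $x$ after the arrival step
is at least
$$
-(k-\ell)-ka_\ell\;\geq\; n_\ell-C.
$$
If $x$ is not selected, there are two possibilities. Either $c$ cells were selected above it in its stack,
or $C$ cells were selected for its output before $x$ was scanned. In the first case, $kp(x)$ drops by $kc=C$.
In the second, those cells all have class $\leq\ell$, so $\mu_{j,\ell}$ rises by $C$.
The transfer step never lowers a margin or raises a depth, so in both cases it leaves $x$ with slack at least $n_\ell$.
This implies (\ref{eq:goal}). By Lemma~\ref{lem:goal}, the round is work-conserving and ends with nonnegative
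margins, and by property 3 it ends with nonnegative slacks. This proves the claim.

With one class, (\ref{eq:greedy}) becomes $C\geq 2F$, which is the familiar speedup of 2.
Two classes already do better. If $k=2$, $c=11$, $a_1=7$ and $a_2=5$, then (\ref{eq:greedy}) holds with $F=12$ and
$C=22$. So a switch of any size with speedup $11/6$ can be made work-conserving with lag 24.
The saving comes from property 3. Departures cost a high priority cell only $n_\ell$ units of slack rather than $F$,
so its stack can accept a larger quota.

For the general case, let $c=k\geq 6$, so that $C=k^2$, and apply Lemma~\ref{lem:quota} with $w=k+1$ and $g=C-k$.
Then $ka_\ell+n_\ell=wa_\ell+n_{\ell-1}\leq C-k$, so (\ref{eq:greedy}) holds.
Since $(1+1/k)^{k+1}\geq e$, we have $\gamma\geq 1-(1+1/k)/e$. Also, $g-w\geq(1-3/k)k^2$. Hence
\begin{equation}\label{eq:F}
n_k\geq(1-1/e-3/k)\,k^2 .
\end{equation}
Reducing the quotas, starting with the last class, preserves (\ref{eq:greedy}). So with $C=k^2$, we may take $F$ to be any positive
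integer that does not exceed the right side of (\ref{eq:F}). For a given $F$, the smallest $k\geq 6$ that allows this is
$(eF/(e-1))^{1/2}+O(1)$. Together with Lemma~\ref{lem:frames}, applied with $F=\Theta(1/\epsilon^2)$, this proves our first theorem.

\begin{theorem}\label{thm:greedy}
For every $F$, there is a deterministic online round scheduler that is work-conserving and has $C=eF/(e-1)+O(F^{1/2})$.
For $0<\epsilon\leq 1$, a switch with speedup $e/(e-1)+\epsilon$ has a deterministic online scheduler that is
work-conserving with lag $O(1/\epsilon^2)$. The implied constants do not depend on the numbers of inputs and outputs.
\end{theorem}

The work in each round consists of at most $k$ flow computations on the new cells, one scan of the stacks
and one bipartite edge coloring.

\section{The case of $N$ inputs}

The greedy scheduler lets a single stack use all the remaining capacity of an output.
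When there are only $N$ inputs, we can promise each of them an equal part of that capacity,
and this lowers the speedup to $S_N$.
The {\sl sharing scheduler} uses $k=N$ classes, so $C=Nc$, and performs the following step for $\ell=1,\ldots,N$.
\ipar
For each output $j$, let $u_j$ be the number of cells of class $<\ell$ selected for $j$ in this round,
and let $h_j=\lfloor(C-u_j)/N\rfloor$. Scan each class $\ell$ stack from top to bottom.
Select a cell for output $j$ if, so far in this round, fewer than $c$ cells have been selected from its stack
and fewer than $h_j$ of those are for $j$.
\rapi
Since $u_j+Nh_j\leq C$, no output receives more than $C$ cells. We claim that this scheduler is work-conserving if
\begin{equation}\label{eq:share}
Na_\ell+n_{\ell-1}+2N\leq C \qquad\hbox{for $1\leq\ell\leq N$.}
\end{equation}
This time, we measure a cell against the margin of the preceding class. That is, the slack of a waiting class $\ell$ cell
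$x$ for output $j$ is $\mu_{j,\ell-1}-Np(x)$. Again, we show that between rounds, all margins and slacks are nonnegative.

Assume this is true when a round begins. As before, it extends to the cells that are about to arrive.
By property 1 and (\ref{eq:share}), the slack of $x$ after the arrival step is at least
$$
-N-Na_\ell\;\geq\; n_{\ell-1}-(C-N).
$$
Suppose $x$ is not selected. If $c$ cells were selected above it, its slack rises by at least $Nc=C$.
Otherwise, $h_j$ cells for $j$ were selected above it. Since $\mu_{j,\ell-1}$ rises by $u_j$, the slack of $x$ then rises by at least
$u_j+Nh_j\geq C-N$. So after the transfer step, every waiting class $\ell$ cell $x$ for output $j$ satisfies
\begin{equation}\label{eq:after}
\mu_{j,\ell-1}-Np(x)\geq n_{\ell-1}.
\end{equation}
By property 3, all slacks are nonnegative at the end of the round.

We still have to verify (\ref{eq:goal}). Suppose that $z>0$ cells of class $\ell$ are waiting for output $j$ after the transfer step.
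Some input has at least $z/N$ of them, and the deepest such cell $x$ at that input has $Np(x)\geq z$.
Because $b_{j,\ell}=b_{j,\ell-1}+z$, inequality (\ref{eq:after}) gives
$$
\theta_{\ell-1}(B_j-F)\;\geq\; b_{j,\ell}\;>\;0.
$$
(In particular, $\ell\neq 1$.) Hence $B_j>F$, and the inequality remains true when $\theta_{\ell-1}$ is replaced by $\theta_\ell$.
The result is (\ref{eq:goal}). Lemma~\ref{lem:goal} now completes the induction and proves the claim.

To satisfy (\ref{eq:share}), let $c\geq 4$ and apply Lemma~\ref{lem:quota} with $w=k=N$ and $g=C-2N$.
Then $\gamma=1/S_N$, so $F=n_N$ satisfies
\begin{equation}\label{eq:FN}
(C-3N)/S_N\;\leq\; F\;\leq\; C/S_N .
\end{equation}
Thus $C/F\leq S_N/(1-3/c)$, which is at most $S_N+\epsilon$ for a suitable $c=O(1/\epsilon)$.
Since $F\leq Nc$, Lemma~\ref{lem:frames} gives the following theorem.

\begin{theorem}\label{thm:share}
Let $N\geq 2$ and $0<\epsilon\leq 1$. A switch with $N$ inputs, any number of outputs and speedup $S_N+\epsilon$
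has a deterministic online scheduler that is work-conserving with lag $O(N/\epsilon)$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

We now describe an arrival sequence for $N$ inputs and $2N$ outputs that requires speedup $S_N$.
Let $L$ be a positive multiple of $N^N$ and let $L_h=L(1-1/N)^h$. For $1\leq h\leq N$, {\sl stage $h$} consists of slots
$L-L_{h-1}+1,\ldots,L-L_h$. In every slot of stage $h$, every input receives a cell for output $h$.
In each of the $L_N$ slots that follow stage $N$, input $i$ receives a cell for output $N+i$.

Output $h\leq N$ receives $N(L_{h-1}-L_h)=L_{h-1}$ cells. In the ideal switch, it is busy from the start of stage $h$ and
sends the last of them in slot $L$. The other outputs send their cells as they arrive.
So all $NL$ cells leave the ideal switch by slot $L$.

A phase in stage $h$ can transfer at most $h$ cells, because only $h$ outputs have appeared so far.
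A phase after stage $N$ can transfer at most $N$ cells, because there are only $N$ inputs. In both cases, the limit is the number of
stages that have started. Counting the phases from the start of each stage, we find that the number of cells transferred by
slot $L+T$ is at most
$$
\sum_{h=1}^N\bigl(S(L_{h-1}+T)+1\bigr)\;=\;(S/S_N)NL+N(ST+1).
$$
A schedule with throughput $\rho$ and lag $T$ must transfer at least $\rho NL$ cells by that time.
If $\rho>S/S_N$ and $L$ is large enough, this is impossible.

\begin{theorem}\label{thm:lower}
Consider a switch with at least $N\geq 2$ inputs, at least $2N$ outputs and speedup $S$.
For every $T$ and every $\rho>S/S_N$, there is an arrival sequence for which no schedule has throughput $\rho$ with lag $T$.
In particular, if $S<S_N$, then for every $T$ there is an arrival sequence for which no schedule is work-conserving with lag $T$.
\end{theorem}

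By Lemma~\ref{lem:frames}, it also follows that every work-conserving round scheduler for such a switch has $C\geq S_NF$.

We close this section with two examples that clarify the role of the lag. The first is the triangular pattern of~\cite{cgmp99},
in which inputs $j,\ldots,N$ each receive a cell for output $j$ in slot $j$, for $1\leq j\leq N$.
If the ideal switch serves cells in order of arrival, breaking ties by input number, then all the cells from input $i$ leave in slot $i$.
Suppose we require every cell to leave at most $T$ slots after its ideal time, and let $n=N+T+1$.
A phase in slot $t<n$ can only use outputs $j\leq t$ and inputs $i\geq t-T$, so it transfers at most $\min\{t,n-t\}$ cells.
This limit is at least $h$ in $n+1-2h$ consecutive slots, so
$$
N(N+1)/2\;\leq\;\sum_{h=1}^{\lfloor n/2\rfloor}\bigl(S(n+1-2h)+1\bigr)\;\leq\; Sn^2/4+n/2 .
$$
If $T=o(N)$, this forces $S\geq 2-o(1)$. So Theorem~\ref{thm:greedy} depends on the freedom to choose the order in which
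an output serves different inputs.

The second example shows that lag zero requires $S\geq 8/5>e/(e-1)$ in any switch with at least 60 inputs and 137 outputs.
Since $S_{60}>3/2$, Theorem~\ref{thm:lower} lets us assume that $3/2\leq S<8/5$. The first five slots then have $1,2,1,2,1$ phases.
In slot $t\leq 5$, divide 60 inputs into groups of size $6-t$, and give all members of a group a cell for a new output
that belongs to that group. The numbers of new outputs are $12,15,20,30,60$, and the ideal switch sends all 300 cells by slot 5.
A phase in these slots can transfer at most $12,27,47,60,60$ cells respectively, for a total of only $12+54+47+120+60=293$.

\section{Smaller speedups}

Theorem~\ref{thm:lower} is also tight when the speedup is too small for work conservation.
Suppose that $S\leq S_N$ and $0<\rho<S/S_N$. As cells arrive, mark them so that for every input $i$, output $j$ and integer $n$,
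exactly $\lceil\rho n\rceil$ of the first $n$ cells from $i$ to $j$ are marked. Only marked cells will be transferred.

Run the sharing scheduler on the marked cells, using frames of $W=\lceil C/S\rceil$ slots.
An input receives at most $\rho W+M$ marked cells in a frame. Since $\rho/S<1/S_N\leq 1/S$, inequality (\ref{eq:FN}) shows that
$\rho W+M\leq F\leq W$ when $c$ is large enough. So the marked cells of frame $r$ are legal arrivals for round $r$,
the transfers of round $r$ fit in frame $r+1$, and its departures fit in frame $r+2$.

Consider an output $j$ and a slot $t$ in frame $r$. Let $s\leq r$ be the last round in which $j$ sent fewer than $F$ cells,
or let $s=0$ if there is none. By the end of round $s$, the output has sent all its marked cells from the first $s$ frames.
So by (\ref{eq:ideal}), the number it has sent by the end of round $r$ is at least
$$
\rho A_j(sW)+(r-s)F\;\geq\;\rho\bigl(A_j(sW)+rW-sW\bigr)\;\geq\;\rho I_j(rW)\;\geq\;\rho I_j(t).
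$$
These cells have all left by slot $t+3W$.

\begin{theorem}\label{thm:fraction}
Let $N\geq 2$, $S\leq S_N$ and $0<\rho<S/S_N$. A switch with $N$ inputs, $M$ outputs and speedup $S$ has a deterministic online
scheduler with throughput $\rho$ and a lag that depends only on $N$, $M$, $S$ and $\rho$.
\end{theorem}

Finally, we return to the problem for which priority matchings were devised.
In bounded edge coloring~\cite{tu15b}, each edge of a bipartite multigraph has a positive integer {\sl bound}.
We must give each edge an integer color no smaller than its bound, with distinct colors on edges that share an endpoint,
while keeping the largest color small. The graph has {\sl unique input bounds} if the edges at each input have distinct bounds.
Such a graph is just an arrival sequence, and a coloring is a transfer schedule with speedup 1.
The {\sl degree bound} $D$ is the largest value of $b+d-1$ for which some vertex has $d\geq 1$ edges with bounds $\geq b$.
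No coloring can end before color $D$. The graphs constructed in~\cite{tu15b} require a number of colors that is asymptotically
between $5D/4$ and $4D/3$.

The arrival sequence in the proof of Theorem~\ref{thm:lower} has unique input bounds and $D=L$. The first $L$ colors cover at most
$\sum_h L_{h-1}=NL/S_N$ of its $NL$ edges, and each later color covers at most $N$.
So it requires at least $(1+(1-1/N)^N)D$ colors.

For a matching upper bound, let $k=\lceil D^{1/3}\rceil+5$ and $C=k^2$, and let $F$ be the right side of (\ref{eq:F}), rounded down.
The ratio $\alpha=F/C$ is at least $1/10$ and equals $1-1/e-O(1/k)$. All bounds and degrees are at most $D$.
Divide the edges into $R=\lceil D/C\rceil$ groups, with group $r$ containing those whose bounds lie in $(r-1)C+1,\ldots,rC$.
Apply Lemma~\ref{lem:split} with ratio $\alpha$ to each group, and mark the edges of the resulting subgraph.
An input has at most $F$ marked edges in a group, so we can use the marked edges of group $r$ as the arrivals in round $r$
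of the greedy scheduler. Color the edges that it selects in round $r$ with colors $rC+1,\ldots,(r+1)C$.

We claim that no marked cell remains after round $R'=R+\lceil R/F\rceil$. Suppose one remains for output $j$, and let $r-1$ be the
last of the rounds $0,\ldots,R'$ after which the switch held no cell for $j$. Then $r\leq R$. By the definition of $D$, output $j$ has at most
$D-(r-1)C\leq(R-r+1)C$ edges in groups $r,\ldots,R$, so at most $(R-r+1)(F+1)$ of them are marked.
But by work conservation, it sends $(R'-r+1)F\geq(R-r+1)(F+1)$ cells in rounds $r,\ldots,R'$, so none can remain.

The marked edges therefore use no color larger than $(R'+1)C$, which is at least $D$ and at most $D+O(D^{2/3})$.
The unmarked edges form a graph with maximum degree at most $(1-\alpha)D+R=D/e+O(D^{2/3})$,
and by K\"onig's theorem, we can color them with that many additional colors.

\begin{theorem}\label{thm:color}
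A bipartite multigraph with unique input bounds and degree bound $D$ has a bounded edge coloring with largest color at most
$(1+1/e)D+O(D^{2/3})$, and such a coloring can be found in polynomial time. The constant $1+1/e$ cannot be reduced.
\end{theorem}

\section{Closing remarks}

The main question left open is the speedup needed for lag zero in the slot model. For large switches it lies between $8/5$ and 2.
It would also be useful to know whether the lag in Theorem~\ref{thm:greedy} can be reduced to $O(1/\epsilon)$,
whether bounded lag is possible at speedup exactly $S_N$, and what the exact threshold is when there are fewer than $2N$ outputs.

Our analysis assumes unlimited buffers, and the assignment of classes requires a central computation in each round.
The sharing scheduler is otherwise well suited to a distributed setting like that of~\cite{ptw04}, since an input needs only the
values $h_j$ to process a class. A distributed method for assigning the classes, with a comparably small error,
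would make it more attractive for large routers.

\end{document}
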